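# Constrained Stochastic Nested Optimization via a Girth Law for Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies nested stochastic optimization in which an outer variable tunes the costs of agents who then share a random demand within their capacity limits. The realized costs generally have discontinuous Hessians, and the demand may have far fewer dimensions than the outer variable. We show that the smoothness of the expected cost is nevertheless set by one combinatorial number, the *girth* $k$ of the coupling constraints. For a flow network, $k$ is the length of the shortest cycle. There are three contributions: (i) the expected cost has $k$ locally Lipschitz derivatives, and for every coupling matrix with scalar agents this is the most that smooth data can guarantee; (ii) an explicit Lipschitz constant for the Hessian yields a stochastic cubic-regularized Newton method that finds second-order stationary points without strict complementarity or artificial smoothing; and (iii) lower bounds show that $\epsilon^{-(k+1)/k}$ is the optimal order of outer iterations for local methods. A single shared resource has $k=2$, so no local method of higher order improves on cubic regularization for it.

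## 1. Introduction

*Motivation.* Many multi-agent design problems have two levels. A planner fixes an incentive, a random demand is realized, and the agents divide it at least cost. Anderson and Martínez [1] proposed the Distributed Stochastic Cubic-Regularized Newton (DiSCRN) method for such problems and proved a descent property. They assume the regularity that the method needs, observe that it implicitly restricts the demand distribution, and leave out power flow and battery constraints.

These constraints change the problem qualitatively. The Hessian of the realized cost jumps when an agent reaches a limit, so the hypothesis behind cubic regularization fails for individual scenarios and for their finite averages. Only the expectation can restore it. However, the expectation is not a convolution: the outer variable changes the costs, whereas the noise enters the constraints and may be a single number. We determine how much smoothness this noise provides, and what that implies for the complexity of the outer problem.

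*Literature Review.* Cubic regularization is due to Nesterov and Polyak [2]; see [3] for a stochastic version and [4, 5] for networked ones. A Lipschitz $k$th derivative allows an $\epsilon$-stationary point to be found in $O(\epsilon^{-(k+1)/k})$ steps [6], which is optimal for that function class [7]. The rate $\epsilon^{-3/2}$ was recently obtained for bilevel problems with an unconstrained lower level [8].

With inequality constraints, smoothness is usually obtained by assuming strict complementarity at every outer point; see [9] for a study of this assumption. The alternative is to modify the problem. The work [10] uses a barrier. The work [11] randomly perturbs every lower-level cost coefficient, and obtains a differentiable objective with guarantees of Goldstein type. The work [12] averages over a ball in the outer space to reach Goldstein-type second-order points. In stochastic programming, second derivatives of expected recourse are classical when the first-stage decision shifts the random right-hand side, so that the expectation is a convolution [13, 14].

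Our proofs borrow from three other areas. Differentiating an integral over a moving region along a tangent vector field is a known device for probability functions [15], where pairwise independence of constraint gradients is known to give one derivative [16]. Rank conditions also govern the smoothness of box splines [17]. Smoothing a kink by integrating in a monotone direction appears in numerical integration [18]. To our knowledge, the exact order of smoothness of the nested problem, and its dependence on the girth, have not been identified before.

*Statement of Contributions.* We first formulate the nested problem with several resources and private convex constraints. Our main result, Theorem 1, shows that its expected cost is of class $C^{k,1}$ and in general not $C^{k+1}$. The theorem also covers general bilevel objectives, which lose one derivative. Next, Theorem 2 bounds the Lipschitz constant of the Hessian for agents with interval limits. The bound involves neither the outer dimension nor the conditioning of active constraints, and it leads to a second-order guarantee for a corrected DiSCRN method in Theorem 3. Finally, Theorems 4 and 5 give matching lower bounds on the number of outer iterations. For one resource they match in both the accuracy and the noise level.

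## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the norms it induces, and $y_+=\max\{y,0\}$. *Smooth* means $C^\infty$. The class $C^{r,1}$ consists of functions with a locally Lipschitz $r$th derivative, and $C^{\infty,1}=C^\infty$. A point is *$\epsilon$-stationary* for $F$ if $\|\nabla F\|\le\epsilon$ there. Methods start at the origin, and $\Gamma$ is an upper bound on $F(0)-\inf F$.

Given a gradient estimate $g$ and a symmetric Hessian estimate $H$, the cubic Newton step is a global minimizer $s$ of
$$\mathfrak m(s)=g^\top s+\tfrac12s^\top Hs+\tfrac\rho6\|s\|^3.\tag{1}$$
By [2], it satisfies
$$g+Hs=-\tfrac\rho2\|s\|s,\qquad H\succeq-\tfrac\rho2\|s\|I,\qquad \mathfrak m(s)\le-\tfrac\rho{12}\|s\|^3.\tag{2}$$
More generally, if $D^kF$ is globally $L$-Lipschitz, minimizing regularized Taylor models of order $k$ is a descent method that reaches an $\epsilon$-stationary point in $O_k(1+\Gamma L^{1/k}\epsilon^{-(k+1)/k})$ steps [6].

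We use two further standard facts. First, let $\phi$ be $\omega$-strongly convex, and let $p$ and $p'$ minimize $\phi(p)$ and the *tilted* function $\phi(p)-e^\top p$ over the same closed convex set. Adding the optimality conditions gives
$$\omega\|p'-p\|^2\le e^\top(p'-p).\tag{3}$$
Second, a locally Lipschitz map $Y:\mathbb R^m\to\mathbb R^m$ sends null sets, and the set $\{\det DY=0\}$, to null sets. It also obeys the area formula [19]: for Borel $w\ge0$,
$$\int w(Y(\lambda))\,|\det DY(\lambda)|\,d\lambda=\int w(\chi)\,\#Y^{-1}(\chi)\,d\chi.\tag{4}$$

## 3. Problem Formulation

Agent $i\in\{1,\dots,n\}$ chooses $p_i\in P_i\subseteq\mathbb R^{n_i}$ and supplies $A_ip_i$ toward a random demand $\chi\in\mathbb R^m$. Let $P=\prod_iP_i$, and let $A=[A_1\ \cdots\ A_n]$ have rank $m$. The outer and inner problems are
$$\mathcal P1:\quad\min_{x\in\mathbb R^d}\ F(x)=\mathbb E[F_\chi(x)],$$
$$\mathcal P2:\quad F_\chi(x)=\min_{p\in P}\ \Big\{f(x,p)=\sum_{i=1}^nf_i(x,p_i)\ :\ Ap=\chi\Big\}.$$
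The model of [1] is the case $A=\mathbf 1^\top$, $P=\mathbb R^n$. We write $p^\star(x,\chi)$ for the solution of $\mathcal P2$. A planner whose smooth objective $\Phi$ differs from that of the agents faces the bilevel objective
$$G(x)=\mathbb E[\Phi(x,p^\star(x,\chi))].\tag{5}$$

**Assumption 1** ***(Function and Constraint Properties).*** Each $f_i$ is smooth, with $\nabla^2_{p_ip_i}f_i\succeq\omega I$ for some $\omega>0$. Each $P_i$ is nonempty and is given by finitely many smooth convex inequalities $g_{ij}(p_i)\le0$. At every point of $P_i$, the active ones have linearly independent gradients.

The independence condition concerns one agent at a time, and it always holds for nondegenerate intervals and boxes. We do not assume convexity in $x$, uniqueness of prices, or strict complementarity.

**Definition 1** ***(Girth).*** Agent $i$ is *constrained* if $P_i\ne\mathbb R^{n_i}$. The *girth* $k$ is the least size of a set $\mathcal C$ of constrained agents for which $\sum_{i\in\mathcal C}A_iz_i=0$ has a nonzero solution. If there is no such set, $k=\infty$.

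Thus $k$ is the size of the smallest group of constrained agents who can trade among themselves. Each result below uses one of the following two assumptions.

**Assumption 2** ***(Demand Properties: Smooth Density).*** The demand has a smooth density $\varphi$ with compact support in the interior of $AP$.

**Assumption 3** ***(Scalar Agents with Global Bounds).*** Each $P_i$ is an interval with nonempty interior, and each column $a_i=A_i$ is nonzero. On $\mathbb R^d\times P$,
$$\partial_{p_i}^2f_i\le\theta,\qquad\|\nabla^2_{xx}f\|\le l,\qquad\|\nabla^2_{px}f\|\le\psi,\qquad\|D^3f\|\le\rho_f.$$
The demand has a density $\varphi$, possibly discontinuous, with compact support in $AP$. Its *concentration*
$$\nu=\sum_i\beta_i+\max_i\frac{\beta_i}{\alpha_i},\qquad \beta_i=\|a_i\|\int_{a_i^\perp}\operatorname*{ess\,sup}_t\varphi(y+ta_i)\,dy,\qquad \alpha_i=a_i^\top(AA^\top)^{-1}a_i,$$
is finite. We use the shorthands $\kappa=\psi/\omega$ and $\bar l=l+\kappa\psi$.

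Note that $\alpha_i=\min\{\|z\|^2:Az=a_i\}\in(0,1]$. Also, Tonelli's theorem gives, for $w\ge0$,
$$\mathbb E[w(\chi)]\le\beta_i\sup_y\int w(y+ta_i)\,dt.\tag{6}$$

**Example 1** ***(EV Fleets and Flow Networks).***

(a) Capacity-limited agents sharing one resource have $A=\mathbf 1^\top$ and $k=2$. Here $\nu=2n\|\varphi\|_\infty$, which is twice the peak density of the per-capita demand $\chi/n$.

(b) Electric vehicles choosing charging profiles over $m$ periods have $A_i=I_m$, so $k=2$ again. Rate and state-of-charge limits satisfy Assumption 1 for generic values of the limits.

(c) In a flow network, the agents are capacitated edges, and $A$ is the incidence matrix with the row of a ground node removed. Then $k$ is the length of the shortest cycle. If the nodal demands are independent and uniform on intervals of length $\sigma$, then $\beta_i=\|a_i\|_1/\sigma$. Since $\alpha_i\ge\|a_i\|^2/\|A\|^2$, this gives $\nu\le4n/\sigma$.

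(d) If there are more than $m$ constrained scalar agents and their columns are in general position, then $k=m+1$.

We record one consequence of either assumption. The support of $\varphi$ lies in the convex hull of finitely many points of $AP$, so feasible allocations can be chosen in a bounded set. By strong convexity, $p^\star$ is bounded for bounded $x$. Moreover, $p^\star(y,\chi)$ solves the problem at $x$ tilted by
$$e=\nabla_pf(x,p^\star(y,\chi))-\nabla_pf(y,p^\star(y,\chi)).\tag{7}$$
By (3), $p^\star$ is locally Lipschitz in $x$, uniformly in $\chi$. Danskin's theorem gives $\nabla F_\chi=\nabla_xf(x,p^\star)$. Hence $G$ is locally Lipschitz, and each component of $\nabla F$ has the form (5).

## 4. Regularity Analysis and Algorithm

We first describe the inner problem in terms of prices. We then derive the smoothness of the outer problem and the resulting algorithm.

### 4.1. Inner-Problem Price Response

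For a price $\lambda\in\mathbb R^m$, let
$$\hat p(x,\lambda)=\operatorname*{argmin}_{p\in P}\ f(x,p)-\lambda^\top Ap.$$
The advantage of prices is that agent $i$ responds only to $A_i^\top\lambda$. The girth therefore controls how the kinks of different agents can meet.

**Proposition 1** ***(Cells of the Price Response).*** *Let Assumption 1 hold with $k\ge2$. Every point $(x_0,\lambda_0)$ has a neighborhood $U$ containing finitely many disjoint cells $\{h_1>0,\dots,h_N>0\}$, with the $h_j$ smooth on $U$, such that:*

1. *For each $x$, the cells cover almost every $\lambda$ with $(x,\lambda)\in U$.*
2. *On each cell, $\hat p$ agrees with a function that is smooth on $U$.*
3. *Any family of fewer than $k$ defining functions of a cell has linearly independent $\lambda$-gradients on $U$.*

*Proof.* Consider one agent, drop the index $i$, and regard its response as a function of $x$ and $u=A_i^\top\lambda$. At the base point, let $\mathcal I$ be its set of active constraints and $\mathcal I_+$ the subset with positive multipliers. For $\mathcal I_+\subseteq\mathcal J\subseteq\mathcal I$, consider
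$$\nabla_pf(x,p)+\sum_{j\in\mathcal J}\mu_j\nabla g_j(p)=u,\qquad g_j(p)=0\quad(j\in\mathcal J).$$
By Assumption 1, the Jacobian in $(p,\mu)$ is nonsingular at the base point. Hence there is a unique smooth local solution $(p^{\mathcal J},\mu^{\mathcal J})$. For $j\in\mathcal I\setminus\mathcal I_+$, put $h_j=\mu_j^{\mathcal J}$ if $j\in\mathcal J$, and $h_j=-g_j(p^{\mathcal J})$ otherwise.

Near the base point, if all these $h_j$ are positive, then $p^{\mathcal J}$ satisfies the KKT conditions. It is therefore the response, and its active set is exactly $\mathcal J$. Conversely, the response and its multipliers are continuous, so every nearby point satisfies $h_j\ge0$ for its own active set $\mathcal J$. The cells are thus disjoint, and they cover everything except zeros of the $h_j$.

For fixed $x$, the map $u\mapsto(p^{\mathcal J},\mu^{\mathcal J})$ is a local diffeomorphism onto the manifold $\{g_j=0,\ j\in\mathcal J\}\times\mathbb R^{\mathcal J}$, since the first equation supplies its inverse. On this manifold, the functions $\mu_j$ $(j\in\mathcal J)$ and $g_j$ $(j\in\mathcal I\setminus\mathcal J)$ have independent differentials. Hence the vectors $\nabla_uh_j$ are independent.

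Now intersect the cells of all agents. Unconstrained agents contribute no defining functions. A linear relation among fewer than $k$ of the $\lambda$-gradients reads
$$\sum_iA_iz_i=0,\qquad z_i=\sum_jc_{ij}\nabla_uh_{ij},$$
and it involves fewer than $k$ constrained agents. By Definition 1, every $z_i$ vanishes, and then so does every $c_{ij}$. Shrinking $U$ gives statement 3. Since $k\ge2$, each $h_j$ has a nonzero $\lambda$-gradient, so its zero set is null for each $x$. This gives statement 1. ∎

The next result turns independence into derivatives. Its proof iterates the vector-field device of [15].

**Proposition 2** ***(Integration over a Moving Cell).*** *Let $h_1,\dots,h_N$ be smooth on an open set $U\subseteq\mathbb R^d\times\mathbb R^m$, and let $r\ge1$. Suppose that any family of at most $r$ of them has independent $\lambda$-gradients on $U$. Then, for $w\in C_c^\infty(U)$,*
$$I(x)=\int w(x,\lambda)\prod_j\mathbf 1[h_j(x,\lambda)>0]\,d\lambda$$
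*belongs to $C^{r-1,1}$. In particular, $I$ is smooth if all $N$ gradients are independent.*

*Proof.* Let $E_\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. For an index set $R$ with $|R|\le r$, define
$$I^\eta_{R,w}(x)=\int w\prod_{j\in R}E_\eta'(h_j)\prod_{j\notin R}E_\eta(h_j)\,d\lambda.$$
The functions $(h_j)_{j\in R}$ can locally be completed to coordinates in $\lambda$, and $\int E'_\eta=1$. Since $w$ has compact support, $I^\eta_{R,w}$ is bounded uniformly in $x$ and $\eta$.

Fix a coordinate $x_a$. By independence, there is a smooth field $v:U\to\mathbb R^m$ such that $X=\partial_{x_a}+v^\top\nabla_\lambda$ satisfies $Xh_j=0$ for all $j\in R$. Integrating by parts in $\lambda$ gives
$$\partial_{x_a}I^\eta_{R,w}=I^\eta_{R,\;Xw+w\operatorname{div}_\lambda v}+\sum_{j\notin R}I^\eta_{R\cup\{j\},\;wXh_j}.$$
No second derivative of $E_\eta$ appears, and the new weights do not depend on $\eta$. By induction, each derivative of $I^\eta_{\emptyset,w}$ of order at most $r$ is a fixed finite sum of terms with $|R|\le r$. It is therefore uniformly bounded. Since $I^\eta_{\emptyset,w}\to I$ pointwise as $\eta\downarrow0$, the Arzelà–Ascoli theorem completes the proof. ∎

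### 4.2. Outer-Problem Smoothness

**Theorem 1** ***(Girth Law).***

1. *Under Assumptions 1 and 2, $G\in C^{k-1,1}$ for every smooth $\Phi$, and $F\in C^{k,1}$.*
2. *Fix any matrix $A$ with scalar agents, and any choice of which agents are constrained, with $k<\infty$. There are intervals $P_i$, quadratic costs and a density satisfying both assumptions for which $F\notin C^{k+1}$.*

*Proof.* For statement 1, it suffices to treat $G$, since the components of $\nabla F$ have this form. The case $k=1$ was settled in Section 3, so let $k\ge2$.

Put $Y_x(\lambda)=A\hat p(x,\lambda)$. Then $p^\star(x,Y_x(\lambda))=\hat p(x,\lambda)$, and $Y_x^{-1}(\chi)$ is the subdifferential of the convex function $\chi\mapsto F_\chi(x)$. It is therefore a singleton for almost every $\chi\in\operatorname{supp}\varphi$. For bounded $x$, this convex function is uniformly bounded on a neighborhood of $\operatorname{supp}\varphi$. Hence the prices with $\varphi(Y_x(\lambda))\ne0$ lie in a fixed compact set.

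Let subscripts $x,\lambda,p$ on $\hat p$ and $\Phi$ denote Jacobians, and put $M=A\hat p_\lambda$. Applying (3) to changes of price gives
$$\omega\|\hat p_\lambda v\|^2\le v^\top Mv\qquad\text{for all }v.$$
Thus $\det M\ge0$, and $Mv=0$ implies $\hat p_\lambda v=0$.

Fix $x$. By Proposition 1 and the facts preceding (4), almost every demand has a price at which $\hat p$ is smooth and $M$ is invertible. There, the implicit function theorem gives $D_xp^\star=\hat p_x-\hat p_\lambda M^{-1}A\hat p_x$. Dominated convergence and (4) yield
$$DG(x)=\int\varphi(A\hat p)\Big[(\det M)(\Phi_x+\Phi_p\hat p_x)-\Phi_p\hat p_\lambda\operatorname{adj}(M)A\hat p_x\Big]d\lambda,\tag{8}$$
initially over the set $\{\det M>0\}$. Where $\det M=0$, we have $M\operatorname{adj}(M)=0$, hence $\hat p_\lambda\operatorname{adj}(M)=0$, and the integrand vanishes. So (8) holds with the integral over all of $\mathbb R^m$.

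The Jacobian factor has cancelled $M^{-1}$, so the integrand is a smooth function of $(x,\hat p,D\hat p)$. By Proposition 1 and a partition of unity, $DG$ is locally a finite sum of integrals as in Proposition 2, with $r=k-1$. Hence $DG\in C^{k-2,1}$, which proves statement 1.

We turn to statement 2. Take $d=1$ and $f=\frac12\|p\|^2-xp_1$, where agent 1 belongs to a smallest set $\mathcal C$ in Definition 1. If $k=1$, then $a_1=0$, and $P_1=[0,\infty)$ gives $F=\text{const}-x_+^2/2$.

Let $k\ge2$. After changing the signs of some variables, $\sum_{i\in\mathcal C}z_ia_i=0$ with all $z_i>0$ and $z_1=1$. Take $P_i=[0,\infty)$ for $i\in\mathcal C$, and leave the other agents unconstrained for now. Adding multiples of $z$ shows that $AP=\mathbb R^m$. Choose a smooth, compactly supported density with $\varphi(0)>0$.

Put $u_i=a_i^\top\lambda+x\mathbf 1[i=1]$. Let $J_i=\mathbf 1[u_i>0]$ for $i\in\mathcal C$, and $J_i=1$ otherwise, so that $\hat p_i=J_iu_i$. Since $F'=-\mathbb E[p_1^\star]$, formula (8) and the matrix determinant lemma give
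$$-F''(x)=\int\varphi\Big(\sum_iJ_iu_ia_i\Big)\,J_1\det\Big(\sum_{i\ne1}J_ia_ia_i^\top\Big)d\lambda.\tag{9}$$
Every function of $(J_i)_{i\in\mathcal C}\in\{0,1\}^{\mathcal C}$ is multilinear. The integrand can therefore be written as
$$\sum_{R\subseteq\mathcal C}w_R(x,\lambda)\prod_{i\in R}J_i$$
with smooth $w_R$. For $|x|\le1$, we may multiply it by a nonnegative smooth cutoff equal to $1$ on a large ball. Each term with $R\ne\mathcal C$ involves independent columns, so its integral is smooth by Proposition 2.

It remains to examine $R=\mathcal C$. Let $K=\{\lambda:a_i^\top\lambda=0\text{ for }i\in\mathcal C\}$, which has codimension $k-1$. Since $\sum_{i\in\mathcal C}z_iu_i=x$, the region where all $u_i$, $i\in\mathcal C$, are positive is empty for $x\le0$. For $x>0$, it equals $x\Sigma+K$, where $\Sigma$ is a fixed open simplex in $K^\perp$.

For $x=0$ and $\lambda\in K$, the argument of $\varphi$ in (9) equals $AA^\top\lambda$ whatever the values of the $J_i$. The Cauchy–Binet formula then gives
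$$w_{\mathcal C}(0,\lambda)=\varphi(AA^\top\lambda)\sum_B(\det A_B)^2,$$
where $B$ runs over the column bases containing $\mathcal C\setminus\{1\}$. Such bases exist, so the sum is positive. The last term thus vanishes for $x\le0$, and is asymptotic to a positive multiple of $x^{k-1}$ as $x\downarrow0$. Hence $F''\notin C^{k-1}$.

Finally, give the remaining constrained agents limits so remote that they are not reached for $|x|\le1$ and $\chi$ near $\operatorname{supp}\varphi$. This does not change $F$ near $0$. ∎

For instance, the expected cost on a square grid has four locally Lipschitz derivatives, and in Example 1(d) each additional random resource adds one. Cubic regularization needs only $k\ge2$, but it also needs a usable constant. We obtain one by a different argument, which permits discontinuous densities.

**Theorem 2** ***(Explicit Lipschitz Constants).*** *Let Assumptions 1 and 3 hold. If $\|\nabla_p\Phi\|\le\Phi_1$ and $\|\nabla^2\Phi\|\le\Phi_2$ on $\mathbb R^d\times P$, then $G$ is differentiable, and $\nabla G$ is globally Lipschitz with constant*
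$$L=(1+\kappa^2)(\Phi_2+\rho_f\Phi_1/\omega)+8\nu\kappa^2\Phi_1.$$
*Moreover, $F$ is twice differentiable, and $\nabla^2F$ is globally Lipschitz with constant*
$$\rho=(1+\kappa)^3\rho_f+8\nu\kappa^2\psi.\tag{10}$$

*Proof.* We introduce a barrier and prove a bound that does not depend on it. Let $b_i(p_i)=-\eta\sum_{\bar p}\log|p_i-\bar p|$, summed over the finite endpoints $\bar p$ of $P_i$. Almost surely, $\chi\in\operatorname{int}(AP)=A(\operatorname{int}P)$. For such $\chi$, the minimizer $p=p^\eta(x,\chi)$ of $f+\sum_ib_i$ over $\operatorname{int}P$, subject to $Ap=\chi$, is smooth in $(x,\chi)$. By (3),
$$\omega\|p^\eta-p^\star\|^2\le\sum_ib_i'(p_i^\eta)(p_i^\star-p_i^\eta)\le2n\eta.$$

Define
$$q_i=\partial^2_{p_i}f_i+b_i'',\qquad Q=\operatorname{diag}(q_i),\qquad \Pi=Q^{-1/2}(I-\Omega)Q^{-1/2},$$
where $\Omega$ is the orthogonal projection onto the range of $Q^{-1/2}A^\top$. Let
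$$\pi_i=\Omega_{ii}=a_i^\top(AQ^{-1}A^\top)^{-1}a_i/q_i.$$
Differentiating the optimality conditions shows that $\pi_i$ is the derivative of $p_i$ along the line $\chi+ta_i$. Since $Q\succeq\omega I$, we also have $\pi_iq_i\ge\omega\alpha_i$.

Fix $x$ and a unit vector $v$, and let dots denote derivatives along $x+sv$. Then $\dot p=-\Pi c$ with $c=\nabla^2_{px}f\,v$. Put $V=(v,\dot p)$ and $\xi=-\Pi\nabla_p\Phi$. Differentiating the optimality conditions a second time gives
$$\ddot\Phi=D^2\Phi[V,V]+D^3f[V,V,(0,\xi)]+\sum_ib_i'''\,\dot p_i^2\,\xi_i.\tag{11}$$
Since $\|\Pi\|\le1/\omega$, the first two terms are together at most $(1+\kappa^2)(\Phi_2+\rho_f\Phi_1/\omega)$ in absolute value.

For the last term, the $i$th row of $\Omega$ has norm $\sqrt{\pi_i}$. Therefore
$$|\dot p_i|\le\frac{|c_i|}{q_i}+\psi\sqrt{\frac{\pi_i}{\omega q_i}},\qquad|\xi_i|\le\frac{\Phi_1}{\sqrt{\omega q_i}}.$$
Let $\bar c_i=\sup_{p_i\in P_i}|c_i|$. Because $P$ is a product and $c_i$ depends on $p$ only through $p_i$, we have $\sum_i\bar c_i^2\le\psi^2$. Using $1/q_i\le\pi_i/(\omega\alpha_i)$, we obtain
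$$|b_i'''|\,\dot p_i^2\,|\xi_i|\le\frac{2\Phi_1}{\omega^{3/2}}\Big(\frac{\bar c_i^2}{\alpha_i}+\psi^2\Big)\frac{|b_i'''|\,\pi_i}{(\omega+b_i'')^{3/2}}.$$
Along any line in the direction $a_i$, we have $\pi_i\,dt=dp_i$. The function $b_i''$ is nonnegative and convex, so it has at most two monotone pieces, and
$$\int_{\operatorname{int}P_i}|b_i'''|\,(\omega+b_i'')^{-3/2}\,dp_i\le\frac4{\sqrt\omega}.$$
By (6), the expected absolute value of the last term of (11) is at most
$$\frac{8\Phi_1}{\omega^2}\sum_i\beta_i\Big(\frac{\bar c_i^2}{\alpha_i}+\psi^2\Big)\le8\nu\kappa^2\Phi_1.$$

Thus $\mathbb E|\ddot\Phi|\le L$ for all $x$, $v$ and $\eta$. Integrating twice and letting $\eta\downarrow0$ gives
$$|G(x+sv)-2G(x)+G(x-sv)|\le Ls^2.$$
Both functions $\frac L2\|x\|^2\pm G$ are then convex, which is equivalent to $G$ having an $L$-Lipschitz gradient. To obtain (10), take $\Phi=w^\top\nabla_xf$ for a unit vector $w$, with $\Phi_1=\psi$ and $\Phi_2=\rho_f$. ∎

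For one resource, (10) depends on the demand only through the peak density of its per-capita value. It has no further dependence on $n$ or $d$.

### 4.3. Outer-Loop Cubic-Newton Update

Assumptions 1 and 3 hold throughout this subsection. The update in [1] uses $\nabla^2_{xx}f$ as its Hessian, which omits the reaction of the allocation to $x$. For example, take one resource with $f_1=\frac12(p_1-x)^2$ and $f_2=\frac12p_2^2+xp_2$. Then $\nabla^2_{xx}f=1$, whereas $F''=-1$. We use instead
$$\mathcal H(x,p)=\nabla^2_{xx}f-C^\top\big(W-WA^\top(AWA^\top)^\dagger AW\big)C.\tag{12}$$
Here $C=\nabla^2_{px}f$, the symbol $\dagger$ denotes the pseudoinverse, and $W$ is diagonal with $W_{ii}=\mathbf 1[p_i\in\operatorname{int}P_i]/\partial^2_{p_i}f_i$.

The matrices $\nabla^2_{xx}f$, $C^\top WC$, $AWC$ and $AWA^\top$ are sums of locally known terms. They can be accumulated along a spanning tree of the communication graph.

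Since $\mathcal H$ is discontinuous in $p$, an inner solution that is merely close to $p^\star$ is not enough. Let $p^e$ denote the solution of $\mathcal P2$ tilted by $e$.

**Condition 1** ***(Inner Solver Output).*** The solver returns $\tilde p=p^e$ for some $e$ with $\|e\|\le\Delta$, where $e$ may depend on $\chi$.

Projected gradient descent with step $1/\theta$ meets this condition. Its iterate $p^+$ equals $p^e$ for $e=\nabla_pf(x,p^+)-\nabla_pf(x,p)-\theta(p^+-p)$, and $\|e\|\le\theta\|p^+-p\|$. It therefore suffices that each agent checks $|p_i^+-p_i|\le\Delta/(\theta\sqrt n)$, a test of the same form as in [1]. The projection itself is a network-wide operation, and we do not optimize communication here.

**Proposition 3** ***(Stability of Active Limits).*** *Fix $x$. Outside an event of probability at most $8n\nu\Delta/\omega$, all $p^e$ with $\|e\|\le\Delta$ have the same active limits. Consequently, $\nabla^2F(x)=\mathbb E[\mathcal H(x,p^\star)]$, and under Condition 1,*
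$$\|\mathbb E[\nabla_xf(x,\tilde p)]-\nabla F(x)\|\le\kappa\Delta,\qquad\|\mathbb E[\mathcal H(x,\tilde p)]-\nabla^2F(x)\|\le(\rho+16n\nu\bar l)\Delta/\omega.$$

*Proof.* Fix an agent $i$ with a finite lower limit $\underline p$, and a line $\chi=y+ta_i$ that meets $AP$. Let $w_e(s)$ be the least tilted cost at which the other agents supply $y+sa_i$, and put $\mu_e=\partial_{p_i}f_i(x,\underline p)-e_i$. Here $s$ is an affine function of their allocation, so $w_e(s)-\mu_es$ has a unique minimizer $s_e$ by strong convexity.

For feasible $t$, the component $p_i^e$ minimizes over $P_i$ the function
$$\big[f_i(x,p_i)-(e_i+\mu_e)p_i\big]+\big[w_e(t-p_i)-\mu_e(t-p_i)\big].$$
Both brackets are convex. The first has zero slope at $\underline p$, and the second has the unique minimizer $t-s_e$. Hence $p_i^e=\underline p$ if and only if $t\le\underline p+s_e$.

Let $z$ be the difference between the allocations attaining $s_e$ and $s_0$, with $z_i=0$. Then $Az=(s_e-s_0)a_i$, so $\|z\|\ge\sqrt{\alpha_i}\,|s_e-s_0|$. By (3),
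$$\omega\|z\|^2\le e^\top z-e_i(s_e-s_0)\le2\Delta\|z\|/\sqrt{\alpha_i}.$$
It follows that $|s_e-s_0|\le2\Delta/(\omega\alpha_i)$. The status of this limit can thus depend on $e$ only for $t$ in an interval of length $4\Delta/(\omega\alpha_i)$. By (6), this has probability at most $4\nu\Delta/\omega$. Upper limits are symmetric, and there are at most $2n$ limits, which proves the first claim.

Letting $\Delta\downarrow0$ and using (7), we see that almost surely the active limits are constant near $x$. The implicit function theorem then gives
$$\nabla^2F_\chi=\nabla^2_{xx}f-C^\top Z(Z^\top\nabla^2_{pp}f\,Z)^{-1}Z^\top C,$$
where the columns of $Z$ are an orthonormal basis of the vectors in $\ker A$ that vanish at the agents on a limit. This is (12) at $p^\star$. As $\nabla F_\chi$ is $\bar l$-Lipschitz, we may differentiate under the expectation.

The same expression shows that $\|\mathcal H\|\le\bar l$, and that $\mathcal H$ is $(1+\kappa)^2\rho_f$-Lipschitz in $p$ while the active limits are fixed. Both bias bounds now follow from $\|\tilde p-p^\star\|\le\Delta/\omega$. ∎

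**Constrained DiSCRN Algorithm**

1. Initialize $x=0$.
2. Draw $S$ new independent demands. Solve each inner problem separately so that Condition 1 holds.
3. Let $g$ and $H$ be the sample averages of $\nabla_xf(x,\tilde p)$ and $\mathcal H(x,\tilde p)$.
4. Compute a global minimizer $s$ of (1), with $\rho>0$ from (10), and set $x\leftarrow x+s$.
5. Stop if $\|s\|\le\frac12\sqrt{\epsilon/\rho}$. Otherwise, return to step 2.

Given Theorem 2 and Proposition 3, the remaining analysis follows [2, 3].

**Theorem 3** ***(Second-Order Convergence).*** *Let Assumptions 1 and 3 hold, and suppose that $\|\nabla F_\chi-\nabla F\|\le M_1$ almost surely. Let $\zeta\in(0,1)$ and $K=1+\lfloor240\,\Gamma\sqrt\rho\,\epsilon^{-3/2}\rfloor$. For a sufficiently large absolute constant $C_0$, choose*
$$\kappa\Delta\le\frac\epsilon{200},\qquad\frac{(\rho+16n\nu\bar l)\Delta}{\omega}\le\frac{\sqrt{\rho\epsilon}}{200},\qquad S\ge C_0\Big(1+\frac{M_1^2}{\epsilon^2}+\frac{\bar l^2}{\rho\epsilon}\Big)\log\frac{8dK}\zeta.$$
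*With probability at least $1-\zeta$, the algorithm stops within $K$ iterations at a point satisfying*
$$\|\nabla F(x)\|\le\epsilon,\qquad\nabla^2F(x)\succeq-\sqrt{\rho\epsilon}\,I.$$

*Proof.* By the matrix Hoeffding inequality [20], the average of $S$ independent centered symmetric $d'\times d'$ matrices of norm at most $B$ has norm above $t$ with probability at most $2d'e^{-St^2/(8B^2)}$. Vectors are covered by taking $d'=d+1$. Combining this with Proposition 3, with probability at least $1-\zeta$ the first $K$ iterations satisfy
$$\|g-\nabla F(x)\|\le\epsilon/100,\qquad\|H-\nabla^2F(x)\|\le\sqrt{\rho\epsilon}/100.$$
If $\|s\|>\frac12\sqrt{\epsilon/\rho}$, Theorem 2 and (2) give
$$F(x+s)-F(x)\le\Big(-\frac1{12}+\frac4{100}+\frac1{100}\Big)\rho\|s\|^3\le-\frac{\epsilon^{3/2}}{240\sqrt\rho}.$$
This can happen at most $K-1$ times. At the stopping step, the same two results give
$$\|\nabla F(x+s)\|\le\rho\|s\|^2+\frac{\epsilon+\sqrt{\rho\epsilon}\,\|s\|}{100}\le\epsilon,$$
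$$\nabla^2F(x+s)\succeq-\Big(\frac32\rho\|s\|+\frac{\sqrt{\rho\epsilon}}{100}\Big)I\succeq-\sqrt{\rho\epsilon}\,I.\qquad∎$$

## 5. Lower Bounds

We consider two worst-case scenarios: (i) a single resource, and (ii) a system of arbitrary girth.

A *local method* chooses queries adaptively, possibly at random. At each query it learns the germ of $F$, and in particular every derivative that exists there. Its output counts as a query. A family of problems *requires $T$ queries* if, for every local method, there is a member on which the first $T$ queries contain no $\epsilon$-stationary point, with probability at least $1/2$.

Both scenarios use a cascade in which each agent that leaves its limit triggers the next one. We hide the cascade with the random rotation and soft projection of [7].

Fix a smooth $\vartheta$ with $\vartheta(r)=r$ on $[0,1]$, with $0\le\vartheta'\le1$, and constant on $[2,\infty)$. Define $\operatorname{sat}(x)=R\,\vartheta(\|x\|/R)\,x/\|x\|$. This map is 1-Lipschitz, has norm at most $2R$, and is the identity for $\|x\|\le R$. Its $j$th derivative is $O_j(R^{1-j})$, independently of $d$.

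**Proposition 4** ***(Hidden Cascade).*** *Let $\epsilon,\delta>0$, $T\ge1$ and $R\ge7\delta\sqrt T$. Let $\Psi$ be $C^1$ on $[-3R,3R]^T$, with $\Psi(0)=0$ and*
$$0\le\partial_t\Psi(c)\le16\epsilon,\qquad\partial_t\Psi(c)=0\ \text{ if }c_t\le\tfrac\delta8,\qquad\partial_t\Psi(c)\ge8\epsilon\ \text{ if }c_t\ge\tfrac\delta2.\tag{13}$$
*For orthonormal $v_1,\dots,v_{T+1}\in\mathbb R^d$, define*
$$F(x)=\frac{4\epsilon}\delta\|x\|^2-8\epsilon\,v_1^\top x-\Psi(c(x)),\qquad c_t(x)=(v_t+v_{t+1})^\top\operatorname{sat}(x).\tag{14}$$
*Then $F(0)-\inf F\le100\epsilon\delta T$. For large $d$, this family requires $T$ queries.*

*Proof.* Since $\|c(x)\|\le2\|x\|$, we have
$$F(x)\ge\frac{4\epsilon}\delta\|x\|^2-40\epsilon\sqrt T\,\|x\|\ge-100\epsilon\delta T.$$

Put $\sigma_t=\partial_t\Psi/(8\epsilon)\in[0,2]$, with $\sigma_0=1$ and $\sigma_{T+1}=0$. Suppose that $\|\nabla F(x)\|\le\epsilon$. Then $\|x\|/\delta\le\frac18+1+4\sqrt T$, so $\operatorname{sat}$ is the identity near $x$. The component of the gradient along $v_t$ gives
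$$v_t^\top x/\delta\ge\sigma_{t-1}+\sigma_t-\tfrac18.$$
Hence $c_t/\delta\ge\sigma_{t-1}-\frac14$. By induction, $c_t\ge3\delta/4$ and $\sigma_t\ge1$ for all $t\le T$. Every $\epsilon$-stationary point thus has $c_T\ge3\delta/4$.

Choose the frame $(v_t)$ uniformly at random. Let $F^{(q)}$ be (14) with $c_j$ replaced by $0$ for $j\ge q$, so that it depends only on $v_1,\dots,v_q$. Simulate the method by answering its $q$th query $x^q$ with $F^{(q)}$. Then $x^q$ depends only on $v_1,\dots,v_{q-1}$ and the method's own randomness. For $j\ge q$, it follows that
$$\mathbb E\big[(v_j^\top\operatorname{sat}(x^q))^2\big]\le4R^2/(d-T).$$
For large $d$, Markov's inequality shows that all these inner products with $q\le T$ are below $\delta/16$ in absolute value, with probability at least $1/2$.

On this event, $c_j(x^q)<\delta/8$ for $j\ge q$. So $F=F^{(q)}$ near $x^q$, the simulated and true runs coincide, and no query is $\epsilon$-stationary. Averaging over the frame produces a fixed member with the required property. ∎

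### 5.1. Single-Resource Scenario

**Theorem 4** ***(Optimality of Cubic Regularization).*** *Consider the problems with $A=\mathbf 1^\top$ and $F(0)-\inf F\le\Gamma$ that satisfy Assumptions 1 and 3 with $\omega=\theta=l=1$, $\psi=2$, $\rho_f\le\nu$, and concentration at most $\nu$. The number of queries that local methods need on this class is*
$$\Theta\big(\Gamma\min\{\sqrt\nu\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big),$$
*whenever the quantity in parentheses exceeds an absolute constant.*

*Proof.* Theorem 2 gives $\rho\le91\nu$, and $\nabla F$ is $5$-Lipschitz. Exact cubic Newton steps and gradient descent give the two upper bounds.

For the lower bound, we may decrease $\nu$ so that $\epsilon\nu\le1$. Put $\delta=\sqrt{5120\,\epsilon/\nu}$ and $T=\lfloor\Gamma/(100\epsilon\delta)\rfloor$. Use $n=5T$ agents in three groups:

| Number of agents | Interval | Cost |
|---|---|---|
| one for each $t\le T$ | $[0,\delta/8]$ | $\frac12p_t^2-(c_t(x)-\delta/8)p_t$ |
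| $2T$ | $[-\delta/8,\infty)$ | $\frac12p^2$ |
| $2T$ | $(-\infty,0]$ | $\frac12p^2-4Rp$ |

Add the first two terms of (14) to one agent's cost. Let $\chi$ be uniform on $[-10T/\nu,0]$, which has concentration $\nu$. Since $8\epsilon/\delta\le1/8$, all the bounds defining the class hold for large $R$.

Up to a constant, the expected cost has the form (14) with $\partial_t\Psi=\mathbb E[p_t^\star]$. At a clearing price $\lambda$, the value $p_t^\star$ is the projection of $\lambda+c_t-\delta/8$ onto $[0,\delta/8]$. Three observations now determine its expectation.

- Since $\chi\le0$, we have $\lambda\le0$. Hence $p_t^\star=0$ whenever $c_t\le\delta/8$.
- If $\chi<-T\delta/4$, the third group must take negative values. Then $\lambda<-4R$, and $p_t^\star=0$.
- If $\chi>-T\delta/8$, then $\lambda>-\delta/8$. In this case $p_t^\star=\delta/8$ whenever $c_t\ge\delta/2$.

The second observation gives $\mathbb E[p_t^\star]\le\nu\delta^2/320=16\epsilon$. Since $\nu\delta\le80$, the third gives $\mathbb E[p_t^\star]\ge\nu\delta^2/640=8\epsilon$ when $c_t\ge\delta/2$. Thus (13) holds, and Proposition 4 applies with $T=\Omega(\Gamma\sqrt\nu\,\epsilon^{-3/2})$. ∎

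An agent with $c_t<\delta/8$ is idle for every demand. The lower bound therefore persists if each query also reveals the germ of every $F_\chi$. Larger batches and higher derivatives cannot improve the order of the iteration count in Theorem 3.

### 5.2. Arbitrary-Girth Scenario

**Theorem 5** ***(Girth Determines the Exponent).*** *Let $2\le k<\infty$.*

1. *If a problem of girth $k$ satisfies Assumptions 1 and 2 and $F$ is radially unbounded, then a local method finds an $\epsilon$-stationary point in $O(\epsilon^{-(k+1)/k})$ queries.*
2. *For all small $\epsilon$, a family of such problems requires $\Omega_k(\epsilon^{-(k+1)/k})$ queries. In this family, $F(0)-\inf F\le1$, and the demand consists of independent copies of one fixed random vector. Moreover, $1/\omega$, the global Lipschitz constant of $D^kF$, and each derivative of $f$ of order at least two on $\mathbb R^d\times P$ are bounded independently of $\epsilon$.*

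The last clause means that the difficulty is created by the limits, since the data are uniformly smooth to every order.

*Proof.* For statement 1, compose $F$ with a smooth nondecreasing function that is the identity below $F(0)+1$ and constant above $F(0)+2$. The composition is constant outside a compact set, so by Theorem 1 its $k$th derivative is globally Lipschitz. The descent method of Section 2 applies to it, and its iterates stay where the composition equals $F$.

For statement 2, we first build two blocks. Take $m=k-1$ and $2k-1$ scalar agents, any $k-1$ of whose columns are independent. Let $\mathcal C$ consist of the first $k$ agents, and leave the others unconstrained, so that every demand is feasible. Use the construction in Theorem 1, with $\varphi$ constant and positive near the origin.

In that proof, $w_{\mathcal C}$ is now constant near the origin. Writing $y$ for the outer variable, the expected cost near $y=0$ is therefore a smooth function minus $\gamma y_+^{k+1}$, for some $\gamma>0$. Replacing $P_1$ by $(-\infty,0]$ replaces $J_1$ by $1-J_1$ in (9), and gives a second block with singular part $+\gamma y_+^{k+1}$.

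Choose $y_*\in(0,1]$ so that both representations hold on a neighborhood of $[-3y_*,3y_*]$. In each block, give agent 1 a second limit that is not reached on this range, so that $P_1$ is compact.

Next, fix knots $\frac18=y_0<\dots<y_k=\frac12$. Let
$$B(y)=\sum_{j=0}^k\gamma_j(y-y_j)_+^{k+1}$$
be such that $B''$ is the nonnegative B-spline on these knots with integral $8$. All $\gamma_j$ are nonzero. Put $\delta=\epsilon^{1/k}\le y_*$ and
$$B_\delta(y)=\delta^{k+1}B(y/\delta)=\sum_j\gamma_j(y-\delta y_j)_+^{k+1}.$$
Then $\Psi(c)=\sum_tB_\delta(c_t)$ satisfies (13). Proposition 4, with $T=\lfloor1/(100\epsilon\delta)\rfloor$ and $R=7\sqrt T$, gives the claimed query bound.

It remains to realize (14) as a nested problem. Let $\tau$ be smooth, nondecreasing and eventually constant in both directions, with $|\tau|\le2y_*$ and $\tau(y)=y$ for $|y|\le y_*$. For each pair $(t,j)$, take an independent block whose singular part has the sign of $-\gamma_j$. Multiply its costs by $|\gamma_j|/\gamma$, and set its outer variable to $\tau(c_t(x))-\delta y_j$. The resulting coupling matrix is block diagonal and has girth $k$.

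The blocks with index $t$ have total expected cost $-B_\delta(\tau(c_t))$, plus a smooth function of $c_t$. The difference $B_\delta\circ\tau-B_\delta$ is also smooth, because it vanishes for $y\le y_*$ and equals $8\epsilon(\tau(y)-y)$ for $y>\delta/2$. Hence these blocks cost $-B_\delta(c_t)+r_\delta(c_t)$, where $r_\delta$ is smooth and each of its derivatives is bounded independently of $\delta$.

Subtract $\sum_tr_\delta(c_t(x))$ from one agent's cost, and add the first two terms of (14). The expected cost is then exactly (14).

Finally, apart from those two terms, $f$ is a separable sum over $t$ in the variables $(c,p)$. Its derivatives of order at least two are thus bounded independently of $T$, and its $c$-gradient is $O_k(\sqrt T)$. The same holds for $\Psi$ up to order $k+1$, with the last derivative understood weakly. Since $\|Dc\|\le2$ and $\|D^jc\|=O_j(R^{1-j})$, the chain rule gives the stated uniform bounds. ∎

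## 6. Conclusion

We studied nested stochastic optimization with capacity limits and showed that the girth $k$ of the coupling constraints determines how much random demand smooths the outer problem. The expected cost has $k$ locally Lipschitz derivatives, and the optimal exponent for local methods is $(k+1)/k$. For a single resource, this justifies cubic regularization in the presence of limits and shows that it is optimal among local methods of every order. Open questions include explicit constants for derivatives beyond the Hessian and for vector-valued agents, and the communication needed to attain the outer iteration bound.
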